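# Sequence Encoders Store Data by Contracting on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about memorization is when a trained network can recover its training data by iteration. Radhakrishnan, Belkin and Uhler observed that a network trained to map each example to the next is a much more efficient memory than the same network trained as an autoencoder. Their analysis uses a separate network for every example. Our main finding is an exact law for a single network. An autoencoder needs the eigenvalues of all its Jacobians to lie in the unit disc. When the examples are encoded as a sequence in random order, the growth rate of errors is instead the larger of two geometric means over the examples: that of the autoencoder's derivative along the example, and that of the *root-mean-square* singular value of its Jacobian. We prove this under a delocalization condition. For orthogonal examples we verify the condition in deep networks of linear width that learn features, and in the infinite-width limit. As consequences, we obtain (1) a sharp width threshold for storing a sequence, and (2) a standard network that stores all examples as a stable sequence although, as an autoencoder, it is unstable at almost all of them.

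## 1 Introduction

An attractor network stores patterns as stable states of a dynamical system [2]. Radhakrishnan, Belkin and Uhler [1] discovered that ordinary training can produce such systems. Given examples $x_1,\dots,x_n\in\mathbb R^d$ and a permutation $\pi$, they minimized

$$\sum_{i=1}^n\|f(x_i)-x_{\pi(i)}\|^2 \tag{1}$$

and iterated the learned map. If $\pi$ is the identity, the result is an *autoencoder* $f$, and the examples are often attracting fixed points. If $\pi$ is an $n$-cycle, the result is a *sequence encoder* $f_\pi$, and the examples often form a stable limit cycle.

The second mechanism needed far smaller networks. In their experiments, storing 99 of 100 MNIST images as attractors took depth 31, while one hidden layer of the same width stored all 100 as a sequence.

**A Product of Scalar Multipliers Does Not Determine Stability.** The explanation in [1] composes $n$ rank-one networks, each trained on one pair of examples. The multiplier of the cycle is then a product of $n$ scalars. In a single network, however, the examples share weights, and an error can spread into the directions of all the other examples. These directions are absent from the rank-one model.

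We determine what happens to them. Let $T_i$ be the Jacobian of the *autoencoder* at $x_i$, written in the basis of examples, and set

$$r_i=(T_i)_{ii},\qquad \rho_i=\|T_i\|_F/\sqrt n .$$

We show that for a uniformly random $n$-cycle $\pi$, errors in the *sequence encoder* grow by the factor

$$\max\Big\{\prod_i|r_i|^{1/n},\ \prod_i\rho_i^{1/n}\Big\}+o(1) \tag{2}$$

per step. The first term corresponds to the product in [1]. The second is new. An unstable direction of an autoencoder is amplified at every iteration. A sequence encoder reshuffles the error at every iteration, so only the mean square amplification matters. A positive fraction of the directions may be unstable at almost every example without destabilizing the sequence.

## 2 Related Work

Attractors of trained autoencoders were analyzed for one example in [1], under orthogonality assumptions on the features in [3], and for infinitely wide sigmoid networks by Jiang and Pehlevan [4]. We know of no earlier formula for the stability of a long sequence stored by gradient descent in one deep network.

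For Hebbian weights, statistical physics predicts that sequences have about twice the capacity of fixed points [5]. Aguilera and De Martino [6] use mean-field theory to trace this gain to a cancellation of feedback terms, which is close in spirit to our mechanism. Sequence capacities of dense Hebbian networks are studied in [7]. In these models the weights are prescribed by a formula.

The root-mean-square singular value is known to govern the spectral radius of $UT$ for a Haar unitary $U$, by work of Haagerup and Larsen [8] in free probability. Benaych-Georges [9] proved the matrix upper bound through moments of long powers, a strategy that we follow. Bordenave, Qiu and Zhang [10] proved a related upper bound for a random permutation times one sparse bistochastic matrix. Our matrices are dense, change at every step, and are selected by the same cycle that multiplies them. This dependence produces the first term in (2). Our expansion into graphs uses the Möbius inversion that is standard for permutation-invariant matrices [11].

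## Background from Dynamical Systems

We write $\operatorname{spr}$ for the spectral radius and $\|\cdot\|$ for the Euclidean or operator norm. A fixed point of a smooth map is an attractor if its Jacobian has spectral radius below 1, and is unstable if the spectral radius exceeds 1. Applied to $f_\pi^n$, this is the usual test for a stable limit cycle.

Throughout, the examples are linearly independent, $X=[x_1,\dots,x_n]$, and $X^+$ is the pseudoinverse. Networks interpolate the data and have outputs in the span of the examples. The latter holds if $d=n$, and also if the last layer is initialized with columns in that span. Put

$$T_i=X^+Df(x_i)X,\qquad J_i=X^+Df_\pi(x_i)X .$$

The nonzero eigenvalues of $Df_\pi^n(x_1)$ are those of the product of the $J_i$ around the cycle.

**Definition.** Fix any constant $K\ge3$ and let $i_t=\pi^t(1)$. The **growth rate** of the cycle is

$$\Lambda=\max_{\|E_1\|,\dots,\|E_n\|\le n^{-K}}\ \operatorname{spr}\big((J_{i_n}+E_n)\cdots(J_{i_1}+E_1)\big)^{1/n}.$$

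If $\Lambda<1$, the examples form a stable limit cycle. If $\Lambda>1$, the cycle either is unstable or becomes unstable when its Jacobians are changed by at most $n^{-K}$. Our formulas do not depend on $K$.

## 3 Theoretical Findings

Complete proofs of the theorems are given in Appendices A–C. Limits are taken as $n\to\infty$ and hold in probability. The cycle $\pi$ is uniform among $n$-cycles and independent of the autoencoder. Its matrix $P$ is defined by $Pe_j=e_{\pi(j)}$.

**A Sequence Encoder Is a Permuted Autoencoder.** Let $U=XPX^+$.

**Invariant 1.** *In each of the following settings $f_\pi=U\circ f$, and hence $J_i=PT_i$.*

1. *The examples are orthogonal with equal norms, and the network is $Wh_\vartheta(x)$ for an arbitrary architecture $h_\vartheta$. All parameters are trained by gradient descent, from $(W,\vartheta)$ for the autoencoder and from $(UW,\vartheta)$ for the sequence encoder.*
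2. *The examples are arbitrary, and the network is obtained by interpolation with a fixed scalar kernel. Training the last layer from zero is an example.*

*Proof.* In the first setting, extend $U$ by the identity to an orthogonal matrix. The map $(W,\vartheta)\mapsto(UW,\vartheta)$ is a linear isometry that carries one loss to the other, so it carries one trajectory to the other. In the second setting, $f=X\ell$ and $f_\pi=XP\ell$ for a function $\ell$ that does not depend on the targets. ∎

For an isotropic Gaussian last layer, the two initializations in the first setting have the same law. The invariant therefore describes a sequence encoder trained in the usual way.

**The Stability Law.** We need the Jacobian at $x_i$ to single out no example other than $x_i$. Let $\omega=\mathbf 1/\sqrt n$.

**Definition.** The Jacobians are **delocalized** if $\max_i\|T_i\|\le n^{o(1)}$ and, for some constant $c>0$ and all $i$,

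$$T_i=\tau_iI+(r_i-\tau_i)e_ie_i^T+(\mu_i-\tau_i)\omega\omega^T+O_i ,$$

where $|\mu_i|\le|\tau_i|$ and $|u^TO_iv|\le n^{-c}$ for all $u,v\in\{e_1,\dots,e_n,\omega\}$.

The matrices $O_i$ need not be small in norm, normal, or random.

**Theorem 1.** *Suppose that $J_i=PT_i$, that the $T_i$ are delocalized, and that all $|r_i|$ and $\rho_i$ lie in $[1/C,C]$ for a constant $C$. Then*

$$\Lambda=\max\Big\{\prod_i|r_i|^{1/n},\ \prod_i\rho_i^{1/n}\Big\}+o(1).$$

*In particular, if both geometric means are at most $1-\varepsilon$ for a fixed $\varepsilon>0$, the examples form a stable limit cycle with probability tending to 1.*

We outline the proof. Cut the cycle into windows of length $(\log n)^{3/2}$, so that a polynomial factor per window is negligible. Within a window, an error along the current example travels with the sequence and is multiplied by the $r_i$. An error spread over the other examples sees an independent random cycle, and a moment computation shows that it is multiplied by the $\rho_i$. Repeated exchanges between the two kinds of error are polynomially small.

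Some condition like delocalization is necessary for such a formula. If every $T_i$ is the same diagonal matrix $D$, the product around the cycle is $(\det D)I$, whatever the value of $\|D\|_F$.

**Deep Networks That Learn Features Obey the Law.** Let $d=n$ and $x_i=\sqrt n\,e_i$. Consider

$$f(x)=W_{L+1}h(x),\qquad h(x)=\big(\phi(W_L\cdots\phi(W_1x)\cdots),\ \lambda x\big),$$

where the constant $\lambda\ge0$ gives an optional skip connection. The depth is fixed and the hidden widths lie in $[n/C,Cn]$. The activation $\phi$ is odd and $C^2$, with $\phi'$ and $\phi''$ bounded. The weights start as independent centered Gaussians, with variance in each layer equal to a constant divided by the fan-in.

We divide the loss (1) by $2n$, take any fixed number of gradient steps of any fixed size on all layers, and then train the last layer to convergence. Two-stage training of this kind is common in the theory of feature learning [12]. In our scaling a single step moves the pre-activations by order one.

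**Theorem 2.** *Assume that the final feature matrix $H=[h(x_1),\dots,h(x_n)]$ satisfies $H^TH\succeq cnI$ with probability tending to 1, for a constant $c>0$. This is automatic if $\lambda>0$. Then the autoencoder's Jacobians are delocalized with probability tending to 1. Moreover, there are deterministic numbers $r=r(n)$ and $\rho=\rho(n)$ such that $\max_i(|r_i-r|+|\rho_i-\rho|)\to0$ and*

$$\Lambda=(1+o(1))\max\{|r|,\rho\}+o(1).$$

## 4 Theoretical Analysis of Special Cases

We now evaluate the law in two models, again with $x_i=\sqrt n\,e_i$. The proofs are in Appendix D.

**The Exact Width Needed to Store a Sequence.** For $z\sim N(0,1)$ and nonlinear $\phi$, let

$$r=\frac{\mathbb E[z\phi'(z)\phi(z)]}{\mathbb E\phi(z)^2},\qquad \tau=\frac{(\mathbb E\phi'(z))^2}{\mathbb E\phi(z)^2}<1,\qquad \chi=\frac{\mathbb E\phi'(z)^2}{\mathbb E\phi(z)^2}.$$

The number $r$ is a weighted average of the single-example multiplier $z\phi'(z)/\phi(z)$ found in [1].

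**Corollary 1.** *Take one hidden layer of width $k$ with $N(0,1/n)$ weights and no skip connection. Train the last layer from zero. If $k/n\to\kappa\in(1,\infty)$, then*

$$\Lambda\to\max\Big\{|r|,\ \sqrt{\tau^2+\frac{\chi-\tau^2}{\kappa-1}}\Big\}.$$

*When $|r|<1$, the limit is below 1 exactly when $\kappa>1+(\chi-\tau^2)/(1-\tau^2)$.*

*Example.* For $\phi=\operatorname{erf}$, put $\Sigma(t)=\frac2\pi\arcsin\frac{2t}3$. Then $\tau=\Sigma'(0)/\Sigma(1)\approx0.914$, $\chi=\Sigma'(1)/\Sigma(1)\approx1.226$ and $r=\chi/3$. Interpolation needs one neuron per example, and the stability threshold is about $3.36$ neurons per example.

**Sequence Encoding Succeeds Where Autoencoding Fails.** Consider a network of any fixed depth, without biases, whose activation is odd and smooth with bounded derivatives. Train all layers to convergence in the infinite-width limit [13, 14]. Let $\Sigma$ be the covariance of each coordinate of the initial Gaussian function $f_0$, and let $\Theta$ be the neural tangent kernel. Both vanish on orthogonal inputs, so the trained network with targets $y_j$ is

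$$f_0(x)+\sum_j\big(y_j-f_0(x_j)\big)\frac{\Theta(x_j,x)}{\Theta(x_j,x_j)}. \tag{3}$$

Write $\Sigma(t)$ and $\Theta(t)$ for the values on two inputs of norm $\sqrt n$ and cosine $t$. In this model, set

$$r=\frac{\partial_s\Theta(x_1,sx_1)|_{s=1}}{\Theta(1)},\qquad \tau=\frac{\Theta'(0)}{\Theta(1)},\qquad \sigma^2=\Sigma'(1)-2\tau\Sigma'(0)+\tau^2\Sigma(1).$$

**Corollary 2.** *The sequence encoder satisfies $\Lambda\to\max\{|r|,\sqrt{\tau^2+\sigma^2}\}$. If $\tau+\sigma>1$, all but $o(n)$ examples are unstable fixed points of the autoencoder.*

*Example.* Take one hidden layer, $\phi=\operatorname{erf}$, and standard Gaussian weights in the tangent kernel parameterization. Then $\Sigma$ is as above, $\Theta(t)=\Sigma(t)+t\Sigma'(t)$, and $r=\Theta'(1)/(3\Theta(1))\approx0.514$. We find $\tau\approx0.821$ and $\sigma\approx0.431$, so

$$\tau+\sigma\approx1.25,\qquad \sqrt{\tau^2+\sigma^2}\approx0.93 .$$

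With the same architecture, initialization and data, the autoencoder is unstable at almost every example, and the sequence encoder stores all of them.

## 5 Discussion

We have shown that sequence encoding replaces two worst cases by two averages. The worst example is replaced by a geometric mean, as anticipated in [1]. The worst direction is replaced by a root mean square.

**Scope.** The law concerns local stability of one long, randomly ordered sequence with $n\le d$. For networks that learn features it requires orthogonal examples, which linearly independent data become after whitening. We verified delocalization for two-stage training and for the infinite-width limit. For other training procedures it remains a hypothesis.

**Sharpness.** The upper bound in Theorem 1 applies to the trained network itself. The lower bound allows the perturbations of size $n^{-K}$ in the definition of $\Lambda$. Without them, Proposition 1 below shows that when (2) stays above 1, errors are amplified by a superpolynomial factor from most starting examples. We also do not claim that sequence encoding always wins, since $\rho_i$ can exceed $\operatorname{spr}(T_i)$ when $T_i$ is not normal.

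**Future Work.** Short sequences, correlated orderings such as video frames, and the size of the basins of attraction are not covered by our analysis.

## Appendix A: Moments of Products Along a Random Cycle

**Lemma 1.** *Let $P$ be the matrix of a uniform $N$-cycle, let $1\le s\le(\log N)^2$, and let*

$$G=P(\tau_{s-1}I+O_{s-1})P\cdots(\tau_1I+O_1)P .$$

*Suppose the deterministic matrices $O_t$ have zero row and column sums, norms at most $R=N^{o(1)}$, and entries at most $\theta=N^{-c}$ in modulus, where $R\ge1$ and $0<c\le1/4$. Put $\sigma_t=\|O_t\|_F/\sqrt N$. Let $b_t\ge1/C$ satisfy $b_t^2\ge\tau_t^2+\sigma_t^2$, and put $b=\prod_tb_t$. There is $c'>0$ such that the following hold for large $N$ and all unit vectors $u,v\perp\mathbf 1$.*

*(i) $\mathbb E(u^TGv)^2\le N^{-c'}b^2$.*

*(ii) If $b_t^2=\tau_t^2+\sigma_t^2$ for all $t$ and $\|u\|_\infty,\|v\|_\infty\le R/\sqrt N$, then for $p=2,4$,*

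$$N^{p/2}\,\mathbb E(u^TGv)^p=\big((p-1)!!+O(N^{-c'})\big)b^p .$$

*Proof.* In case (i) take $p=2$.

**Step 1: expansion into graphs.** Multiply out the $p$ copies of $G$. Each term is a product of some $\tau_t$'s and of $p$ *chains*

$$u^TP^{s_j}O_{t_j}P^{s_{j-1}}\cdots O_{t_1}P^{s_0}v .$$

Call the powers of $P$ *links*, the matrices $O_t$ *edges*, and the vectors $u,v$ *ends*. Each link has two indices, its input and output *slots*. Each slot is shared with one edge or end. We sum over all labelings of the slots by $\{1,\dots,N\}$.

By symmetry, the expected product of the link entries depends only on the partition $\alpha$ of the slots by equal labels. Call it $w(\alpha)$. The links join the blocks of $\alpha$ into connected classes, which we call *arcs*. Let $a$ be their number.

Suppose $w(\alpha)\ne0$. The total length of the links is $ps<N$, so their lengths assign distinct relative integer positions to the blocks of each arc. Thus an arc is linearly ordered, has at least two blocks, and has all its links pointing forward. Placing the arcs around the cycle without collisions gives

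$$w(\alpha)=N^{a-|\alpha|}\big(1+O(s^2/N)\big).$$

For a partition $\beta$, let $\Phi(\beta)$ be the sum of the product of edge and end entries over all labelings that are constant on the blocks of $\beta$. By Möbius inversion, the sum over labelings with partition exactly $\alpha$ is $\sum_{\beta\ge\alpha}\operatorname{M\ddot ob}(\alpha,\beta)\Phi(\beta)$. Here $\beta$ runs over the coarsenings of $\alpha$, and $|\operatorname{M\ddot ob}(\alpha,\beta)|\le(2ps)^{|\alpha|-|\beta|}$.

Regard the blocks of $\beta$ as the vertices of a graph formed by the edges and ends. Then $\Phi(\beta)$ is the product of sums $\Phi(\mathcal C)$ over its connected components. It vanishes if some vertex has only one slot, because all edges and ends are centered. So we may assume that all degrees are at least 2.

Set $h=(|\alpha|-|\beta|)+(|\alpha|-2a)\ge0$, so that $N^{a-|\alpha|}=N^{-h/2}N^{-|\beta|/2}$. A vertex with a loop contains both an input and an output slot. It is therefore either a union of several blocks of $\alpha$ or an interior block of an arc. Hence at most $h$ vertices have loops.

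Let a component $\mathcal C$ have $\nu$ vertices, $e$ edges, $\eta$ ends and $z=2e+\eta$ slots. Let $\iota=1$ if it has a loop, and $\iota=0$ otherwise. Define

$$g(\mathcal C)=N^{-\nu/2}(N\theta)^{-\iota/2}|\Phi(\mathcal C)|\times\begin{cases}1&\text{in case (i)},\\ N^{\eta/4}&\text{in case (ii)}.\end{cases}$$

Each term of the left side of (i) or (ii) then has modulus at most

$$2\,(2ps\sqrt\theta)^h\ \prod|\tau_t|\ \prod_{\mathcal C}g(\mathcal C). \tag{4}$$

**Step 2: bounds on components.** A *rung* is a component consisting of two parallel edges $O_t,O_{t'}$ and no ends. It has $g\le\sigma_t\sigma_{t'}$. A *cap* is one vertex with two ends and no edges. It has $g\le1$. Call rungs *regular*, and in case (ii) call caps regular as well. We claim that every irregular component satisfies

$$g(\mathcal C)\le N^{-c_1z} \tag{5}$$

for a constant $c_1>0$. Let $k=z-2\nu\ge0$.

If $k=0$, then $\mathcal C$ is a cycle, or a path with an end at each extremity.

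- A single loop has $|\Phi|\le N\theta$, so $g\le\sqrt\theta$.
- A cycle with $\nu\ge3$ has $|\Phi|\le NR^\nu$, so $g\le R^\nu N^{-\nu/6}$.
- An irregular path has $|\Phi|\le R^\nu$, so $g\le R^\nu N^{-\nu/4}$.

Each of these gives (5).

Now let $k\ge1$. We first show that

$$g\le R^z\theta^{k/4}. \tag{6}$$

Take absolute values and choose a spanning tree. Bound the other edges by $\theta$, and sum out the leaves one at a time at a cost of $\sqrt NR$ each. In case (ii), bound each end by $R/\sqrt N$. There are three possibilities.

- *Either $\eta=0$, or $\eta=1$ in case (ii).* Then $e\ge\nu$. Keep one more edge, which closes a cycle of length $j$, and prune down to that cycle. Its sum is at most $(\sqrt NR)^j$ if $j\ge2$, by Frobenius norms, and at most $N\theta$ if $j=1$. Hence $g\le R^z\theta^{e-\nu+\eta}\le R^z\theta^{k/2}$.
- *$\eta\ge2$ in case (ii).* The root costs $N$. Hence $g\le R^zN^{(2-\eta)/4}\theta^{e-\nu+1}\le R^z\theta^{k/2}$.
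- *$1\le\eta\le4$ in case (i).* Root the tree at an end, so that the root costs $\sqrt N$, and bound the other ends by 1. This gives $g\le R^z\theta^{e-\nu+1}$, which suffices if $e\ge\nu$. Otherwise $\mathcal C$ is a tree with $\eta\ge3$ and $k\le2$. If two ends share a vertex, rooting there costs only 1. If not, cut an edge between two ends, bound it by $\theta$, and root each piece at one of these ends. Either way $g\le R^z\theta$.

For a second bound, fix the labels of the at most $k+8$ vertices that have degree at least 3 or carry an end. The remaining sums run along paths and are entries of matrix products. Hence

$$g\le R^zN^{k+10-\nu/2}. \tag{7}$$

If $\nu\ge4(k+10)$, then $z\le3\nu$ and (7) gives (5). Otherwise $z\le89k$ and (6) gives (5).

**Step 3: counting.** Let $D$ be $h$ plus the number of slots in irregular components. Call two links *twins* if their inputs form a block of both $\alpha$ and $\beta$, and so do their outputs. Twins have equal lengths.

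Suppose both slots of a link lie in regular components. Its two vertices then have degree 2. It has a twin unless one of these vertices is a union of several blocks of $\alpha$, or its arc has at least three blocks. There are at most $3h$ such vertices and blocks. Therefore at most $6D$ links have no twin.

Call a rung *plain* if its four slots belong to links with twins. *Mark* all ends, and all edges that are not in plain rungs. There are at most $25(D+1)$ marks, and they cut the chains into segments.

The two edges of a plain rung are preceded by twin links and followed by twin links. Twin links have their outputs at one vertex, so the next objects are either both marked or form a plain rung. The same holds for their inputs. Consequently, every segment that contains an edge is matched with another segment of the same duration, and the two have their edges at the same relative times.

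A term is therefore determined by the times of its plain rungs together with an *outline*. The outline records the positions of the marks, the restrictions of $\alpha$ and $\beta$ to marked slots, and the matching of segments. For a given $D$ there are at most $(\log N)^{O(D+1)}$ outlines.

Fix an outline. In a matched pair of segments, summing (4) over the times of the rungs contributes at most

$$\prod_{(t,t')}\big(|\tau_t\tau_{t'}|+\sigma_t\sigma_{t'}\big)\le\prod_{(t,t')}b_tb_{t'},$$

where $(t,t')$ runs over corresponding times. Any other time contributes $|\tau_t|\le b_t$ or $\sigma_t\le b_t$, unless it is one of at most $D$ edges in irregular components. For those edges we use $1\le Cb_t$. By (4) and (5), the terms with a given $D\ge1$ sum to at most $N^{-c_2D}b^p$ in modulus, for a constant $c_2>0$.

In case (i), the ends lie in irregular components. So $D\ge1$ always, and (i) follows.

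In case (ii), $D=0$ means that the chains are paired off and that paired chains have their edges at the same times. There are $(p-1)!!$ pairings. These terms are nonnegative, and each pair contributes $\prod_t(\tau_t^2+\sigma_t^2)=b^2$, up to the factor $1+O(s^2/N)$ in $w(\alpha)$. This proves (ii). ∎

## Appendix B: Proof of Theorem 1

We prove a slightly more general statement. Let the $T_i$ be delocalized, and let $a_i\ge|r_i|$ and $b_i\ge\rho_i$ be numbers in $[1/C,C]$. Denote their geometric means by $\bar a$ and $\bar b$, and let $\Gamma=\max\{\bar a,\bar b\}$. Call $\Gamma$ *attained* if either $\Gamma=\bar a$ and $a_i=|r_i|$ for all $i$, or $\Gamma=\bar b$ and $b_i=\rho_i$ for all $i$. We show that

$$\Lambda\le\Gamma+o(1),\qquad\text{and}\qquad\Lambda\ge\Gamma-o(1)\ \text{ if $\Gamma$ is attained}. \tag{8}$$

Let $m=\lceil(\log n)^{3/2}\rceil$. The constant $c>0$ may decrease from line to line.

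**Proposition 1.** *Let $1\le s\le m$, let $i$ be a uniform index independent of $\pi$, and let $M=PT_{\pi^{s-1}(i)}\cdots PT_i$. With probability at least $1-\exp(-(\log n)^{1/5})$, we have $\|M\|\le n^2\Gamma^s$ and, if $\Gamma$ is attained, $\|M\|\ge\Gamma^s/n$.*

*Proof.* **Step 1: separating the window from the rest.** In this proof, write $i_t=\pi^{t-1}(i)$ for $0\le t\le s+2$, and abbreviate subscripts $i_t$ on $T,O,r,\rho,\tau,\mu,a,b$ to $t$. These indices are a uniform sample without replacement.

By Hoeffding's inequality [15], outside an event of probability $4m^2\exp(-c(\log n)^{1/4})$, the sums of $\log(a_t/\bar a)$ and of $\log(b_t/\bar b)$ over every subinterval of $[1,s]$ are at most $(\log n)^{7/8}$ in modulus. Condition on such a sample. Products of the $a_t$ or $b_t$ over intervals now agree with powers of $\bar a$ or $\bar b$ up to factors $n^{o(1)}$.

Let $\mathcal I=\{i_0,\dots,i_{s+1}\}$, let $V$ be its complement, and let $N=|V|$. Put $w=e_{i_0}-e_{i_{s+2}}$, so that $S=I-ww^T$ is a transposition. Then $P^\circ=SP$ acts as the cyclic shift on $\mathcal I$ and as a uniform $N$-cycle on $V$. The matrix $M$ has the same norm as

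$$M'=SMP=P^\circ(T_sS)P^\circ\cdots(T_1S)P^\circ .$$

Let $\mathcal H$ be the space of vectors supported on $V$ with zero sum, and let $\Pi$ be the projection onto it. The complement of $\mathcal H$ has an orthonormal basis consisting of the $e_j$, $j\in\mathcal I$, and $\omega'=\mathbf 1_V/\sqrt N$. Since $\|\omega-\omega'\|\le n^{-1/2+o(1)}$, we may replace $\omega$ by $\omega'$ in the definition of delocalization and absorb the difference into $O_t$. Set

$$A_t=\tau_tI+(r_t-\tau_t)e_{i_t}e_{i_t}^T+(\mu_t-\tau_t)\omega'\omega'^T+\Pi O_t\Pi .$$

Then $T_tS=A_t+F_t$, where

$$F_t=\Pi^\perp O_t+\Pi O_t\Pi^\perp-(T_tw-\tau_tw)w^T-\tau_tww^T .$$

Call a vector $y$ *diffuse* if $\|\Pi^\perp y\|\le n^{-c}$. Expanding $\Pi^\perp$ in its basis writes $F_t$ as a sum of $O(m)$ deterministic matrices $pq^T$ with $\|p\|,\|q\|\le n^{o(1)}$. One is a multiple of $ww^T$. By delocalization, in each of the others $p$ or $q$ is diffuse.

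**Step 2: the decoupled products.** For $0\le t<t'\le s+1$, let

$$G_{t',t}=P^\circ A_{t'-1}P^\circ\cdots A_{t+1}P^\circ .$$

This matrix preserves $\mathcal H$ and $\mathcal H^\perp$.

On $\mathcal H$ it has the form in Lemma 1, with edges $\Pi O_t\Pi$. The entries of these edges are $O(n^{-c})$, and $T_t$ differs from $\tau_t\Pi+\Pi O_t\Pi$ by a matrix of rank $O(m)$ and norm $n^{o(1)}$. Hence

$$\tau_t^2+\sigma_t^2=\rho_t^2+O(n^{-c}).$$

On $\mathcal H^\perp$ it is deterministic. It shifts each $e_j$, $j\in\mathcal I$, by $t'-t$ places, and multiplies it either by a product of $r$'s or by a product of $\tau$'s. It multiplies $\omega'$ by a product of $\mu$'s. Its norm there is at most $n^{o(1)}\Gamma^{t'-t}$.

Apply Lemma 1(i) and Markov's inequality to the projections onto $\mathcal H$ of the vectors from Step 1. There are only polylogarithmically many of them. Also sum Lemma 1(i) over an orthonormal basis of $\mathcal H$ to bound the Frobenius norm. Outside an event of probability $n^{-c}$, we obtain

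$$\|G_{t',t}\|\le n^{1-c}\Gamma^{t'-t},\qquad |q^T\Pi G_{t',t}\Pi p|\le n^{-c}\Gamma^{t'-t}$$

for all $t,t'$ and all these vectors, to which we may add $e_{i_0}$ and $e_{i_{s+1}}$.

It follows that $|q^TG_{t',t}p|\le n^{o(1)}\Gamma^{t'-t}$. This factor is *small*, meaning at most $n^{-c}\Gamma^{t'-t}$, if $p$ or $q$ is diffuse. It is also small if $q=w$ and $p\in\{w,e_{i_0}\}$. Indeed, $\Pi^\perp w=e_{i_0}-\omega'/\sqrt N$, and the shift on $\mathcal I$ needs $s+2$ steps to return to $i_0$.

**Step 3: the upper bound.** Expand $M'$ in the rank-one parts of the $F_t$. A term with $k\ge1$ such insertions has the form

$$Gp_k\,(q_k^TGp_{k-1})\cdots(q_2^TGp_1)\,q_1^TG ,$$

with the appropriate time indices on each $G$. Among any three consecutive scalar factors, one is small. To see this, consider the two insertions next to the middle factor. Either both are multiples of $ww^T$, or one of them has a diffuse side.

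There are at most $O(m^2)^k$ terms with $k$ insertions. Thus

$$\|M'\|\le n^{2-2c}\,\Gamma^{s+1}\Big(1+\sum_{k\ge1}(n^{o(1)})^k\,n^{-c\lfloor(k-1)/3\rfloor}\Big)\le n^2\Gamma^s .$$

**Step 4: the lower bound.** Suppose first that $\Gamma=\bar a$ and $a_i=|r_i|$. Apply the same expansion to $e_{i_{s+1}}^TM'e_{i_0}$. The term without insertions is $\prod_tr_t$, whose modulus is $n^{o(1)}\Gamma^s$. Every other term is a product of scalar factors, and a factor next to its first insertion is small. So at least $\max\{1,\lfloor(k-1)/3\rfloor\}$ of its factors are small. These terms total at most $n^{-c+o(1)}\Gamma^s$, and the lower bound follows.

Suppose next that $\Gamma=\bar b$ and $b_i=\rho_i$. Let $G$ be the restriction of $G_{s+1,0}$ to $\mathcal H$. Put $b^2=\prod_t(\tau_t^2+\sigma_t^2)$, so that $b=n^{o(1)}\Gamma^s$, and let $Y=G^TG/b^2$. For independent uniform unit vectors $u,v\in\mathcal H$,

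$$\mathbb E_{u,v}(u^TGv)^2=\frac{b^2\operatorname{tr}Y}{(N-1)^2},\qquad \mathbb E_{u,v}(u^TGv)^4=\frac{3b^4\big((\operatorname{tr}Y)^2+2\operatorname{tr}Y^2\big)}{(N^2-1)^2}.$$

Apply Lemma 1(ii) with $R\ge(\log n)^3$. Its condition on $u,v$ fails with probability at most $\exp(-c(\log n)^6)$, which is negligible because $\|G\|/b\le\exp((\log n)^3)$. We get

$$\mathbb E\operatorname{tr}Y=n+O(n^{1-c}),\qquad \operatorname{Var}(\operatorname{tr}Y)+2\,\mathbb E\operatorname{tr}Y^2=O(n^{2-c}).$$

With probability $1-n^{-c}$, therefore, $\operatorname{tr}Y\ge n/2$ and $\operatorname{tr}Y^2\le n^{2-c}$. By Cauchy–Schwarz, at least $n^c/16$ eigenvalues of $Y$ exceed $1/4$. The matrix $M'-G_{s+1,0}$ has rank $O(m^2)$, so it annihilates a unit vector in the span of the corresponding eigenvectors. Hence $\|M'\|\ge b/2$. ∎

*Proof of (8).* The spectral radius is unchanged by a cyclic rotation of the product, so we may start the cycle at a uniform index. Cut it into blocks of $m$ steps and one shorter remainder. Call a block *good* if all its subintervals satisfy the conclusions of Proposition 1. By Markov's inequality, with probability tending to 1, at most $n/(\log n)^2$ steps lie outside good blocks.

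Expand the perturbed product over a good block in the perturbations. Since $K\ge3$, its norm is at most

$$\sum_{k=0}^m\binom mk n^{-Kk}\,n^{2(k+1)}\,\Gamma^{m-k}\le2n^2\Gamma^m .$$

Every other step has norm at most $n$. As $m/\log n\to\infty$, taking $n$-th roots gives $\Lambda\le\Gamma+o(1)$.

Now suppose that $\Gamma$ is attained. We perturb the first step of each good block and all steps outside good blocks. These $q=o(n/\log n)$ steps cut the cycle into products $B_1,\dots,B_q$. Each $B_j$ is either the empty product $I$ or has length $m-1$ and norm at least $\Gamma^{m-1}/n$.

Choose rank-one matrices $E_j$ of norm $n^{-K}$ that join the top singular vectors of consecutive products. Then

$$|\operatorname{tr}(B_qE_q\cdots B_1E_1)|=n^{-Kq}\prod_j\|B_j\|\ge(\Gamma-o(1))^n .$$

Perturb by $\epsilon_jE_j$, with signs $\epsilon_j=\pm1$. The trace of the perturbed product is affine in each sign, and the displayed trace is its coefficient of $\epsilon_1\cdots\epsilon_q$. For some choice of signs it is therefore at least as large in modulus. Since $\operatorname{spr}\ge|\operatorname{tr}|/n$, this proves (8) and Theorem 1. ∎

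## Appendix C: Proof of Theorem 2

Write $Z\prec a$ if $(\mathbb E|Z|^p)^{1/p}\le C_{p,\varepsilon}n^\varepsilon a$ for all $p\ge1$ and $\varepsilon>0$. This relation is preserved by products, and by maxima of polynomially many variables that satisfy it uniformly.

Let $\xi$ be the standard Gaussian vector that generates the initialization. For a matrix $M(\xi)$ with dimensions $O(n)$, let $\operatorname{Lip}M$ be the norm of its differential, measured from the Euclidean norm to the Frobenius norm. Call $M$ *tame* if $\|M\|\prec\sqrt n$ and $\operatorname{Lip}M\prec1$. If $M$ and $M'$ are tame, so are $M+M'$ and $MM'/\sqrt n$.

The Maurey–Pisier inequality [16, Theorem 2.2] states that

$$\mathbb E\Psi(M-\mathbb EM)\le\mathbb E\Psi\big(\tfrac\pi2\,dM(\xi)[\xi']\big)$$

for locally Lipschitz $M$, convex $\Psi$, and an independent copy $\xi'$ of $\xi$. Given $\xi$ and unit vectors $u,v$, the variable $u^TdM[\xi']v$ is centered Gaussian with standard deviation at most $\operatorname{Lip}M$. With a net for the operator norm, it follows that

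$$\operatorname{Lip}M\prec1\quad\Longrightarrow\quad u^T(M-\mathbb EM)v\prec1\ \text{ and }\ \|M-\mathbb EM\|\prec\sqrt n . \tag{9}$$

**The weights remain tame.** Initially every $\sqrt nW_\ell$ is tame. Suppose this holds before a gradient step. Let $Z_\ell$ be the matrix of pre-activations on the examples in hidden layer $\ell$. Let $B_\ell$ be the residual back-propagated to the outputs of that layer, and let $\Delta_\ell=\phi'(Z_\ell)\odot B_\ell$. For the last layer, $\Delta_{L+1}$ is the residual itself.

Changing the signs of the incoming and outgoing weights of one hidden unit preserves the law of the initialization and commutes with training. It changes the sign of that unit's row in $Z_\ell$, $\phi(Z_\ell)$, $B_\ell$ and $\Delta_\ell$. These four matrices therefore have mean zero.

If $Z_\ell$ is tame, then $\operatorname{Lip}\phi(Z_\ell)\prec1$, so $\phi(Z_\ell)$ is tame by (9). Thus the whole forward pass and the residual are tame. If $B_\ell$ is tame, its entries are $\prec1$ by (9). Hence $\operatorname{Lip}\Delta_\ell\prec1$, and $\Delta_\ell$ is tame by (9). Thus the backward pass is tame.

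A step of size $\gamma$ changes $\sqrt nW_\ell$ by $-\gamma\Delta_\ell H_{\ell-1}^T/\sqrt n$, where $H_{\ell-1}$ is the input matrix of layer $\ell$. This change is tame, which completes the induction.

Training the last layer to convergence replaces it by

$$W_{L+1}+(X-W_{L+1}H)(H^TH)^{-1}H^T .$$

Replace $(H^TH/n)^{-1}$ here by $\psi(H^TH/n)$, where $\psi(t)=1/\max\{t,c\}$. With probability tending to 1 this changes nothing. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, so $\sqrt n\,\psi(H^TH/n)$ is tame. The modified final weights, multiplied by $\sqrt n$, are therefore tame.

**The Jacobians concentrate.** The bounds on the weights give $\|T_i\|\prec1$. Fix a unit vector $v$ and propagate the perturbation $\sqrt n\,v$ from $x_i$:

$$y_1=\sqrt nW_1v,\qquad y_{\ell+1}=W_{\ell+1}\big(\phi'(Z_\ell e_i)\odot y_\ell\big).$$

At the last layer, append the skip input $\lambda\sqrt n\,v$. Each hidden $y_\ell$ has mean zero by the same sign symmetry. If it is tame, its entries are $\prec1$ by (9), so $y_{\ell+1}$ is tame. Hence $\sqrt n\,T_iv$ is tame, uniformly in $i$ and $v$. Applying (9) to this vector and to its norm gives

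$$u^T(T_i-\mathbb ET_i)v\prec n^{-1/2},\qquad \|T_iv\|-\mathbb E\|T_iv\|\prec n^{-1/2}. \tag{10}$$

Since $f$ is odd, conjugating the network by a signed permutation matrix preserves the autoencoding loss. It also preserves the law of the initialization and commutes with both training stages. Therefore

$$\mathbb ET_i=\tau I+(r-\tau)e_ie_i^T$$

for numbers $\tau,r$ that do not depend on $i$. Likewise, $\rho=\mathbb E\|T_ie_j\|$ is the same for all $j\ne i$. By (10), with probability tending to 1 the Jacobians are delocalized with $\mu_i=\tau_i=\tau$, and $r_i-r$ and $\rho_i-\rho$ tend to zero uniformly.

**Conclusion.** Condition on the autoencoder, and use Invariant 1, whose proof applies to both training stages. Divide the $T_i$ by $\max\{1,|r|,\rho\}\le n^{o(1)}$. This moves the perturbation radius within $[n^{-K-1},n^{-K}]$, so we may assume $|r|,\rho\le1$.

Apply (8) with $a_i=\max\{|r_i|,\varepsilon\}$ and $b_i=\max\{\rho_i,\varepsilon\}$. If $\max\{|r|,\rho\}\ge2\varepsilon$, then $\Gamma$ is attained. Otherwise $\Lambda\le2\varepsilon+o(1)$. Letting $\varepsilon\to0$ proves the theorem. ∎

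## Appendix D: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The matrix $Z=W_1X$ has independent standard Gaussian entries, and $H=\phi(Z)$ has independent centered entries. The Bai–Yin and Marchenko–Pastur theorems [17] give $H^TH\succeq cnI$ with probability tending to 1, and

$$\operatorname{tr}(H^TH)^{-1}\to\frac1{(\kappa-1)\,\mathbb E\phi(z)^2}. \tag{11}$$

Theorem 2 applies with no steps in the first stage, so it remains to compute the limits of $r_i$ and $\|T_ie_j\|$.

Column $j$ of $T_i$ is $H^+y$, where $y=\phi'(Ze_i)\odot Ze_j$. Let $F$ consist of columns $i$ and $j$ of $H$, or of column $i$ alone if $j=i$. Let $H'$ consist of the other columns, and let $Q$ project onto the orthogonal complement of their span. The least-squares coefficients on $F$ are $\zeta=(F^TQF)^{-1}F^TQy$, and those on $H'$ are $H'^+(y-F\zeta)$.

The rows of $(F,y)$ are independent, centered, and independent of $H'$. By a variance computation, a bilinear form in these columns with a matrix $A$ depending on $H'$ equals $\operatorname{tr}A$ times their covariance, up to $O(\|A\|_F)$ in probability.

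Taking $A=Q$ gives $\zeta\to r$ when $j=i$, and $\zeta\to(0,\tau)$ when $j\ne i$. In the second case, the limiting residual has variance

$$\mathbb E\big(\phi'(z)z'-\tau\phi(z')\big)^2=(\chi-\tau^2)\,\mathbb E\phi(z)^2,$$

where $z'$ is an independent copy of $z$. Taking $A=(H'^+)^TH'^+$ and using (11) for $H'$ gives

$$\|T_ie_j\|^2\to\tau^2+\frac{\chi-\tau^2}{\kappa-1}.\qquad∎$$

*Proof of Corollary 2.* By (3), the sequence encoder started from $Uf_0$ equals $U\circ f$, and $Uf_0$ has the same law as $f_0$. Differentiating (3) gives

$$T_i=\tau I+(r-\tau)e_ie_i^T+N_i/\sqrt n .$$

Column $j\ne i$ of $N_i$ is $Df_0(x_i)x_j-\tau f_0(x_j)$, and column $i$ is $Df_0(x_i)x_i-rf_0(x_i)$.

The rows of $N_i$ are independent centered Gaussian vectors. For $j\ne i$, reflecting input coordinate $j$ preserves the law of $f_0$ and changes the sign of column $j$ only. So the entries of $N_i$ are independent. Their variance is $\sigma^2$ outside column $i$, and is another constant in column $i$.

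Standard Gaussian tail bounds now show that, with probability tending to 1, the $T_i$ are delocalized, with $r_i\to r$ and $\rho_i^2\to\tau^2+\sigma^2$ uniformly. The formula for $\Lambda$ follows from (8), as at the end of Appendix C.

For the autoencoder, we claim that the eigenvalue distribution of $T_i$ converges to the uniform law on the disc with center $\tau$ and radius $\sigma$. If $\sigma=0$ or column $i$ of $N_i$ vanishes, then $T_i$ is block triangular, and the claim is either immediate or the circular law.

Otherwise, replace column $i$ by an independent column to obtain $T'=\tau I+\sigma G/\sqrt n$, where $G$ has independent standard Gaussian entries. The circular law holds for $T'$. Fix $\zeta\in\mathbb C$ and condition on the common columns. Up to a common factor, $\det(T_i-\zeta I)$ and $\det(T'-\zeta I)$ are the inner products of their $i$-th columns with one unit vector. Both inner products have modulus between $n^{-2}$ and $n^2$ with probability tending to 1. Thus

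$$\tfrac1n\log|\det(T_i-\zeta I)|-\tfrac1n\log|\det(T'-\zeta I)|\to0 .$$

The replacement principle [18, Theorem 2.1] says that this convergence for almost every $\zeta$, together with Frobenius norms $O(\sqrt n)$, forces the two eigenvalue distributions to have the same limit. This proves the claim.

If $\tau+\sigma>1$, then $\operatorname{spr}(T_i)>1$ with probability tending to 1. This probability is the same for all $i$, so Markov's inequality shows that all but $o(n)$ examples are unstable. ∎
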